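\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\der}{\mathit{derive}}
\newcommand{\OL}{\mathbf{OL}}
\newcommand{\QL}{\mathbf{QL}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\im}{\operatorname{im}}

\begin{document}
\begin{frontmatter}

\title{Basic Input/Output Logic over Orthologic Is Undecidable:\\ Which Normative Rules Preserve Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Input/output logics can be built on top of any abstract logic. This article determines which of them inherit decidability from their base. It assumes finitely many norms, replacement of equivalents, and a base logic whose conjunction and disjunction are the operations of a bounded lattice. Over orthologic, which is decidable in polynomial time, a single finite normative system makes the basic and the basic reusable proof systems of Makinson and van der Torre undecidable. Of the 64 sets of rules drawn from SI, WO, AND, OR, T and CT, exactly 51 preserve decidability over every such base logic. The other 13 are all undecidable for one finite normative system over the decidable quantum logic of finite-dimensional Hilbert spaces.
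\end{abstract}

\end{frontmatter}

\section{Introduction}

The LogiKEy methodology~\cite{logikey} lets a designer combine a logic of norms with a logic of the domain and reason automatically in the combination. Farjami~\cite{farjami} supplied a general construction for this purpose. He separated the rules of input/output (I/O) logic~\cite{mvdt} from classical logic and placed them over arbitrary abstract logics. For automation, one needs to know when this construction turns a decidable logic into a decidable logic of norms.

Earlier work gives a positive answer for a classical base, where the four original I/O logics are coNP-complete~\cite{sunrobaldo,cr}. Gabbay, Parent and van der Torre~\cite{gpt} treated simple-minded output over lattices and asked how to handle the other operations. De Domenico et al.~\cite{selfext} defined all four proof systems over selfextensional logics, orthologic among them.

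This article answers the decidability question for finite normative systems over lattice-based logics, with replacement of equivalents always available. There are two main results.
\begin{itemize}
\item The basic and basic reusable proof systems are undecidable over orthologic, for a fixed finite set of norms (Theorem~\ref{th:ol}). Basic output has no rule for reusing outputs, and orthologic is decidable in polynomial time even with added axioms~\cite{gk}. The undecidability therefore arises from combining the two.
\item A set of rules fails to preserve decidability exactly when it contains SI, OR and CT, or contains AND, OR and at least two of SI, WO and T. One normative system over the quantum logic of Birkhoff and von Neumann witnesses every failure (Theorem~\ref{th:class}).
\end{itemize}

Section~\ref{sec:io} fixes the proof systems and the base logics. Sections~\ref{sec:ol} and~\ref{sec:ql} give the undecidability results, and Section~\ref{sec:dec} gives the decision procedures and the classification. Section~\ref{sec:rw} compares the results with the literature, and Section~\ref{sec:cn} concludes. The proofs for Sections~\ref{sec:ol}, \ref{sec:ql} and~\ref{sec:dec} are in Appendices A, B and C respectively.

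\section{Input/output operations over lattice-based logics}\label{sec:io}

\begin{definition}[Base logic]
Let $C$ be a closure operator on an algebra of formulas. Write $a\le b$ for $b\in C(\{a\})$, and $a=b$ when $a\le b$ and $b\le a$. The logic is \emph{lattice-based} if its formulas, taken up to $=$, form a bounded lattice whose operations are given by connectives $\wedge,\vee,0,1$. It is \emph{decidable} if the set of formulas and the relation $\le$ are decidable.
\end{definition}

Equivalent formulas are identified throughout. Thus the rules EQI and EQO of~\cite{farjami}, which replace an input or an output by an equivalent, are always in force. A \emph{normative system} $N$ is a set of pairs $(b,h)$ of formulas, with body $b$ and head $h$. For a set $V$ of formulas, $N(V)$ is the set of heads of norms whose body is in $V$. Put $Up(a)=\{b:a\le b\}$.

\begin{definition}[Proof system]
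For a set $R$ of the following rules, $\der_R(N)$ is the least set of pairs that includes $N$ and is closed under $R$.
\[
\begin{array}{ll}
\text{SI}\ \dfrac{(a,x)\quad b\le a}{(b,x)} &
\qquad\text{WO}\ \dfrac{(a,x)\quad x\le y}{(a,y)}\\[3ex]
\text{AND}\ \dfrac{(a,x)\quad (a,y)}{(a,x\wedge y)} &
\qquad\text{OR}\ \dfrac{(a,x)\quad (b,x)}{(a\vee b,x)}\\[3ex]
\text{T}\ \dfrac{(a,x)\quad (x,y)}{(a,y)} &
\qquad\text{CT}\ \dfrac{(a,x)\quad (a\wedge x,y)}{(a,y)}
\end{array}
\]
\end{definition}

The \emph{basic} system is $\{\mathrm{SI,WO,AND,OR}\}$, and the \emph{basic reusable} system adds CT. Note that SI and CT together yield T. Some authors also use the axioms $(1,1)$ and $(0,0)$. These can be added to $N$ without affecting any result below, since all our countermodels satisfy them.

An \emph{ortholattice} is a bounded lattice with an order-reversing involution $\neg$ such that $a\wedge\neg a=0$.

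\begin{definition}[Orthologic and quantum logic]
Both logics have the connectives $\wedge,\vee,\neg,0,1$. In \emph{orthologic} $\OL$, $a\le b$ means that this inequality holds under every valuation in every ortholattice. In \emph{quantum logic} $\QL$, it means that the inequality holds under every valuation in the ortholattice of subspaces of $\mathbb{C}^n$, for every $n$.
\end{definition}

Orthologic is decidable~\cite{goldblatt,bruns}, indeed in polynomial time~\cite{gk}. The logic $\QL$ goes back to Birkhoff and von Neumann~\cite{bvn}, and Herrmann~\cite{herrmann} proved it decidable. Neither logic is distributive, and this affects the shape of derivations.

\begin{example}\label{ex:order}
Let $N=\{(p,x),(q,y),(r,z)\}$ and $a=(p\wedge q)\vee r$. In the basic system, applying AND before OR gives $(a,(x\wedge y)\vee z)$. If every AND comes after every OR, the strongest output for $a$ is $(x\vee z)\wedge(y\vee z)$. The two outputs are classically equivalent, but the second is strictly weaker in $\OL$.
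\end{example}

\section{Basic output over orthologic}\label{sec:ol}

If $(a,0)$ is derivable, the norms demand the impossible in situation $a$. The first theorem says that this cannot be tested.

\begin{theorem}[Undecidability over orthologic]\label{th:ol}
There is a finite normative system $N_O$ over $\OL$ such that, for every $R\supseteq\{\mathrm{SI,WO,AND,OR}\}$, the set
\[
\{a:(a,0)\in\der_R(N_O)\}
\]
is $\Sigma^0_1$-complete. In particular, the basic and basic reusable systems over $\OL$ are undecidable.
\end{theorem}

The proof reads a derivable pair as one step of a computation. Without distributivity, a context $(z\vee c)\wedge d$ can serve as a stack frame around $z$, and a conjunction runs several computations in lockstep. This is enough to simulate conjunctive grammars over a one-letter alphabet.

The basic system has no rule for chaining these steps. However, when the norms are closed under a form of contraposition, an impossible output propagates backwards along any chain of steps. For the converse direction, we construct one countermodel that satisfies all six rules.

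Theorem~\ref{th:ol} limits the usual tools of automation. A \emph{countermodel} to $(a,x)$ is an ortholattice with a valuation and a binary relation closed under $R$, such that the relation holds of the values of every norm but not of the values of $(a,x)$. A derivation in the basic system has \emph{at most $r$ phases} if, on each branch, the applications of AND and OR form at most $r$ blocks of a single rule, with SI and WO ignored.

\begin{corollary}\label{cor}
Let $R\supseteq\{\mathrm{SI,WO,AND,OR}\}$, and work over $\OL$.
\begin{enumerate}
\item No computable translation reduces $\der_R(N_O)$ to a decidable logic.
\item Some pair outside $\der_R(N_O)$ has no finite countermodel.
\item For every $r$, some pair is derivable from $N_O$ in the basic system but has no derivation with at most $r$ phases in that system.
\end{enumerate}
\end{corollary}

In~\cite{farjami}, output operations are obtained by applying the rules in a fixed order, and the same method is proposed for abstract logics. Example~\ref{ex:order} shows that putting AND last is incomplete over $\OL$. By item 3, no other finite sequence of phases repairs this.

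\section{Input/output operations over quantum logic}\label{sec:ql}

\begin{definition}[Wild and tame rules]\label{def:wild}
A set of rules is \emph{wild} if it includes one of
\[
\begin{array}{ll}
R_1=\{\mathrm{SI,WO,AND,OR}\}, & R_2=\{\mathrm{SI,AND,OR,T}\},\\
R_3=\{\mathrm{WO,AND,OR,T}\}, & R_4=\{\mathrm{SI,OR,CT}\}.
\end{array}
\]
Otherwise it is \emph{tame}.
\end{definition}

Eight sets include $R_1$, $R_2$ or $R_3$, eight include $R_4$, and three do both. So 13 sets are wild and 51 are tame.

\begin{theorem}[Undecidability over quantum logic]\label{th:ql}
There is a finite normative system $N_Q$ over $\QL$ such that $\der_R(N_Q)$ is undecidable for every wild $R$.
\end{theorem}

Here formulas describe linear operators, and one norm, with its contrapositive, forbids any violation of the defining relations of a group. All other norms have the form $(c,c)$, $(0,c)$ or $(c,1)$. Each wild set of rules is strong enough to derive all consequences of the group relations.

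\section{Rules that preserve decidability}\label{sec:dec}

\begin{theorem}[Decidability]\label{th:tame}
Let $R$ be tame. Over every decidable lattice-based logic, there is an algorithm that takes a finite $N$ and a pair $(a,x)$ and decides whether $(a,x)\in\der_R(N)$.
\end{theorem}

The algorithm uses the base logic only to answer questions of the form $b\le c$. Theorems~\ref{th:ql} and~\ref{th:tame}, with the decidability of $\QL$, give the classification.

\begin{theorem}[Classification]\label{th:class}
For $R\subseteq\{\mathrm{SI,WO,AND,OR,T,CT}\}$, the following are equivalent.
\begin{enumerate}
\item Derivability by $R$ from finite normative systems is decidable over every decidable lattice-based logic.
\item The set $\der_R(N_Q)$ over $\QL$ is decidable.
\item $R$ is tame.
\end{enumerate}
\end{theorem}

The next proposition shows that a failure of distributivity is needed in both undecidability theorems. Its proof uses the saturated-set method of~\cite{mvdt,pgt}.

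\begin{proposition}\label{pr:dist}
Over a decidable lattice-based logic whose lattice is distributive, derivability from finite normative systems is decidable for all 64 sets of rules.
\end{proposition}

\section{Related work}\label{sec:rw}

Sun and Robaldo~\cite{sunrobaldo} and Ciabattoni and Rozplokhas~\cite{cr} determined the complexity of the original I/O logics, and Steen~\cite{steen} reduced them to SAT. Benzm\"uller et al.~\cite{iohol} automated basic and basic reusable output through the modal logics K and KT. These works use a classical base. By Corollary~\ref{cor}, computable reductions of this kind do not exist over orthologic. Other bases are studied in~\cite{pgt,gpt,farjami,selfext}, with an emphasis on semantics and completeness. We know of no earlier undecidability result for these proof systems over a decidable propositional base.

Algebraically, the basic system generates a bi-ideal, as in the tensor product of semilattices~\cite{fraser}. The hardness in Theorem~\ref{th:ol} comes from the work of Je\.z and Okhotin on unary conjunctive grammars~\cite{jo}. Lemma~\ref{lem:gram} adapts their encoding of computations by digits~\cite{jo2}. The use of lattice connectives to intersect languages is familiar from categorial grammar~\cite{kanazawa}. The orthogonality space in Lemma~\ref{lem:two} is a subspace of one built in the manner of Aerts's separated product~\cite{aerts}.

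The proof of Theorem~\ref{th:ql} uses von Neumann's coordinates~\cite{vn}. Encoding word problems in subspace lattices is a known technique~\cite{lipshitz,fritz}, and reasoning from arbitrary equations in the variety of $\QL$ is known to be undecidable~\cite{herrmann}. The new point is that four small sets of I/O rules suffice, although none of them treats a norm as an equation. Theorem~\ref{th:ol} has a different source, because reasoning from finitely many equations in $\OL$ takes polynomial time~\cite{gk}.

\section{Conclusion}\label{sec:cn}

For finite normative systems, with replacement of equivalents, the results are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Base logic & Rules & Derivability\\
\hline
decidable, lattice-based & the 51 tame sets & decidable\\
decidable, distributive & all 64 sets & decidable\\
$\OL$ & any $R\supseteq R_1$ & $\Sigma^0_1$-complete\\
$\QL$ & the 13 wild sets & undecidable\\
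\hline
\end{tabular}
\end{center}

Four of the systems named in~\cite{farjami} are wild: $\der^{AND}_2$, $\der^{CT,OR}_I$, $\der^{CT,OR}_1$ and $\der^{CT,OR,AND}_1$. Of the four original I/O logics, simple-minded and reusable output are tame, and the two that reason by cases are wild.

This article does not settle the nine remaining wild sets over $\OL$, or the wild sets over the quantum logic of one fixed dimension.

\section*{Appendix A}

\subsection*{Proof for Theorem \ref{th:ol}: an undecidable problem about grammars}

A \emph{unary conjunctive grammar}, in binary normal form~\cite{okh}, has finitely many nonterminals and finitely many productions of the forms
\[
X\to 1,\qquad X\to (Y_1+Z_1)\,\&\cdots\&\,(Y_r+Z_r)\quad(r\ge1).
\]
It defines the least sets $L(X)$ of positive integers such that $1\in L(X)$ for each production of the first form, and $\bigcap_j(L(Y_j)+L(Z_j))\subseteq L(X)$ for each production of the second form. Here $+$ is elementwise addition. Whether $n\in L(X)$ is decidable by recursion on $n$.

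We use the following theorem of Je\.z and Okhotin~\cite{jo}, in base 9. If a set of nonempty digit strings without leading zeros is recognized by a trellis automaton, then the numbers denoted by these strings form a set $L(X)$ for some unary conjunctive grammar. Trellis automata recognize exactly the linear conjunctive languages~\cite{okh2}. These include every intersection of two linear context-free languages.

\begin{lemma}\label{lem:gram}
There is a unary conjunctive grammar with nonterminals $P,Q$ such that
\[
K=\{k\in\NN: n+k\in L(P)\text{ for some }n\in L(Q)\}
\]
is $\Sigma^0_1$-hard.
\end{lemma}

\begin{proof}
Fix a Turing machine accepting a $\Sigma^0_1$-complete set $E\subseteq\{1,2\}^+$. Following~\cite{bb}, write an accepting computation on $w$ as
\[
\gamma_1^{\mathrm{rev}}\#\gamma_3^{\mathrm{rev}}\#\cdots\#\gamma_{2r-1}^{\mathrm{rev}}\ \$\ \gamma_{2r}\#\cdots\#\gamma_2\#\gamma_0 .
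\]
Here $\gamma_0=w$, and $\gamma_1,\gamma_2,\dots$ are the successive configurations, with the accepting one repeated if necessary. Code all symbols outside $\gamma_0$ by distinct blocks of equal length over $\{3,6\}$. One linear grammar checks the nested pairs $(\gamma_{2j},\gamma_{2j+1})$ and acceptance. A second checks the nested pairs $(\gamma_{2j+1},\gamma_{2j+2})$. Their intersection is a language $B\subseteq\{3,6\}^+\{1,2\}^+$ such that $w\in E$ iff $uw\in B$ for some $u\in\{3,6\}^+$.

By the cited theorem, there is a grammar in which $L(P)$ consists of the numbers denoted by $B$, and $L(Q)$ of those denoted by $\{3,6\}\{0,3,6\}^*$.

Let $w\in\{1,2\}^+$ denote $k$. If $uw\in B$ with $u\in\{3,6\}^+$, the number denoted by $u0^{|w|}$ witnesses $k\in K$. Conversely, let $n\in L(Q)$ and $n+k\in L(P)$. The addition has no carries, so reducing the digits of $n+k$ modulo 3 gives $w$, preceded by zeros. Hence the word of $B$ denoting $n+k$ is $uw$ with $u\in\{3,6\}^+$, and $w\in E$.
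\end{proof}

Fix this grammar and put $H_X=\{3n-2:n\in L(X)\}$. Then
\begin{equation}\label{eq:K}
k\in K\iff m+3k\in H_P\text{ for some }m\in H_Q.
\end{equation}
For each production of the second form,
\begin{equation}\label{eq:H}
\textstyle\bigcap_j(H_{Y_j}+H_{Z_j}+2)\subseteq H_X .
\end{equation}

\subsection*{Proof for Theorem \ref{th:ol}: the normative system}

Take variables $s^i,d^i,t^i_X,c^i_X$ for $i\in\{0,1\}$ and each nonterminal $X$, and one more variable $c_*$. Write $\bar\imath=1-i$ and
\[
F^i_X(z)=(z\vee c^i_X)\wedge d^i,\qquad F_*(z)=(z\vee c_*)\wedge d^0 .
\]
The \emph{steps} are the following pairs, for both values of $i$.
\begin{description}
\item[(S1)] $(p,p)$, where $p$ is any of $d^i$, $c^i_X$, $c_*$.
\item[(S2)] $(s^i,t^i_X)$, for each production $X\to1$.
\item[(S3)] $\bigl(t^i_Y,\ F^i_Y(d^{\bar\imath}\wedge s^{\bar\imath})\bigr)$, for each nonterminal $Y$.
\item[(S4)] $\bigl(\bigwedge_jF^i_{Y_j}(t^{\bar\imath}_{Z_j}),\ t^i_X\bigr)$, for each production of the second form.
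\item[(S5)] $\bigl(t^0_P\wedge F_*(t^1_Q),\ 0\bigr)$.
\end{description}
Give each of these variables $p$ a fresh copy $p'$. Let $u\mapsto u'$ be the substitution that interchanges each $p$ with $p'$. Put
\[
N_O=\{(l,r'),\ (\neg r,\neg l') : (l,r)\text{ is a step}\}.
\]

Define $u^i_0=d^i\wedge s^i$ and, for $n>0$,
\[
u^i_n=d^i\wedge\bigwedge\{t^i_X:n\in H_X\}\wedge\bigwedge\{F^i_Y(u^{\bar\imath}_m): m<n,\ n-m-1\in H_Y\},
\]
omitting empty conjunctions. Finally, put $a_k=u^0_{3k}\wedge F_*(u^1_0)$. These formulas are computable from $k$.

We show that $(a_k,0)$ is derivable in the basic system if $k\in K$, and is not derivable with all six rules if $k\notin K$. Since derivability is recursively enumerable, this proves the theorem.

\subsection*{Proof for Theorem \ref{th:ol}: derivation when $k\in K$}

Write $u\rhd w$ if $(u,w')$ is derivable from $N_O$ in the basic system. This relation holds for all steps and is closed under SI, WO, AND and OR. Hence $u\rhd w$ and $u_1\rhd w_1$ imply $u\wedge u_1\rhd w\wedge w_1$ and $u\vee u_1\rhd w\vee w_1$. By (S1), $u\rhd w$ then implies $F(u)\rhd F(w)$ whenever $F$ is $F^i_X$ or $F_*$.

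\begin{lemma}\label{lem:back}
If $u\rhd w$ and $w\rhd0$, then $u\rhd0$.
\end{lemma}

\begin{proof}
The map $(a,x)\mapsto(\neg x',\neg a')$ preserves $N_O$. It interchanges instances of SI with instances of WO, and instances of AND with instances of OR. So it preserves derivability in the basic system. Thus $w\rhd0$ gives $1\rhd\neg w$. By SI, $u\rhd\neg w$, and AND gives $u\rhd w\wedge\neg w=0$.
\end{proof}

\begin{lemma}\label{lem:step}
$u^i_n\rhd u^i_{n+1}$ for all $n$ and $i$.
\end{lemma}

\begin{proof}
Use induction on $n$. By AND, it suffices to treat each conjunct of $u^i_{n+1}$. The conjunct $d^i$ is given by (S1) and SI.

Consider a conjunct $F^i_Y(u^{\bar\imath}_m)$, so that $m\le n$ and $n-m\in H_Y$. If $m=0$, then $u^i_n\le t^i_Y$, and (S3) applies. If $m>0$, then $F^i_Y(u^{\bar\imath}_{m-1})$ is a conjunct of $u^i_n$. The induction hypothesis gives $F^i_Y(u^{\bar\imath}_{m-1})\rhd F^i_Y(u^{\bar\imath}_m)$.

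Consider a conjunct $t^i_X$, so that $n+1=3e-2$ with $e\in L(X)$. If $e=1$, then $n=0$ and (S2) applies. Otherwise there is a production of the second form for $X$ with $e=y_j+z_j$, $y_j\in L(Y_j)$ and $z_j\in L(Z_j)$ for all $j$. Put $m_j=3z_j-2\in H_{Z_j}$. Then $n-m_j-1=3y_j-2\in H_{Y_j}$. Therefore
\[
u^i_n\le F^i_{Y_j}(u^{\bar\imath}_{m_j})\le F^i_{Y_j}(t^{\bar\imath}_{Z_j})\quad\text{for all }j,
\]
and (S4) applies.
\end{proof}

Put $b_m=u^0_{3k+m}\wedge F_*(u^1_m)$. Then $b_0=a_k$, and $b_m\rhd b_{m+1}$ by Lemma~\ref{lem:step}. For $m$ as in~\eqref{eq:K} we have $b_m\le t^0_P\wedge F_*(t^1_Q)$, so $b_m\rhd0$ by (S5). Applying Lemma~\ref{lem:back} $m$ times gives $a_k\rhd0$, as required.

\subsection*{Proof for Theorem \ref{th:ol}: countermodel when $k\notin K$}

The countermodel is built in three stages.

\subsubsection*{A lattice that interprets the steps}
Let $\Omega$ consist of all pairs $(i,n)$ and triples $(i,m,n)$ with $i\in\{0,1\}$ and $m,n\in\NN$. Call $U\subseteq\Omega$ \emph{closed} if
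\[
(\bar\imath,m)\in U\text{ and }(i,m,n)\in U\quad\text{imply}\quad(i,n)\in U .
\]
The closed sets form a lattice $M$ whose meet is intersection and whose least element is $\emptyset$. Define the shift $\sigma(i,n)=(i,n+1)$ and $\sigma(i,m,n)=(i,m+1,n+1)$. If $U$ is closed, so is $\sigma^{-1}[U]$.

For $J\subseteq\NN$, the sets
\[
[J]_i=\{i\}\times J,\qquad\langle J\rangle_i=\{(i,m,m+j):m\in\NN,\ j\in J\}
\]
are closed. The join of $[I]_{\bar\imath}$ and $\langle J\rangle_i$ is their union together with $[I+J]_i$. Hence
\begin{equation}\label{eq:add}
([I]_{\bar\imath}\vee\langle J\rangle_i)\wedge[\NN]_i=[I+J]_i .
\end{equation}
Define a valuation $\mu$ of the unprimed variables by
\begin{gather*}
\mu(s^i)=[\{0\}]_i,\qquad\mu(d^i)=[\NN]_i,\qquad\mu(t^i_X)=[H_X]_i,\\
\mu(c^i_X)=\langle H_X+1\rangle_i,\qquad\mu(c_*)=\langle\{3k\}\rangle_0 .
\end{gather*}
Every step $(l,r)$ satisfies
\begin{equation}\label{eq:shift}
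\sigma[\mu(l)]\subseteq\mu(r).
\end{equation}
This is immediate for (S1) and (S2). For (S3), both sides are $[H_Y+1]_i$ by~\eqref{eq:add}. For (S4), it follows from~\eqref{eq:add} and~\eqref{eq:H}. For (S5), we have $\mu(l)=[H_P\cap(H_Q+3k)]_0$, which is empty by~\eqref{eq:K}.

By induction on $n$, using~\eqref{eq:add}, the value $\mu(u^i_n)$ has the form $[J]_i$ with $n\in J$. Hence $(0,3k)\in\mu(a_k)$.

\subsubsection*{Adding negation}
Let $O$ consist of the elements $U$ of $M$ and a formal copy $\neg U$ of each, with $\neg\neg U=U$. Its least element is $0=\emptyset$ and its greatest is $1=\neg\emptyset$. Order $M$ by inclusion and the copy by reverse inclusion. For nonempty $U$ and $V$, let $U$ and $\neg V$ be incomparable, so that their meet is $0$ and their join is $1$. Then $O$ is an ortholattice, with $M$ as a sublattice. Define
\[
\Diamond U=\text{the least closed set including }\sigma[U],\qquad\Diamond\neg U=\neg\sigma^{-1}[U].
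\]
Clearly $\Diamond1=1$, and $\Diamond a=0$ iff $a=0$.

The map $\Diamond$ preserves binary joins. Within $M$, this holds because $\Diamond U\subseteq V$ iff $U\subseteq\sigma^{-1}[V]$. Within the copy, it holds because $\sigma^{-1}$ preserves intersections. For $U\ne\emptyset$, both $\Diamond(U\vee\neg V)$ and $\Diamond U\vee\Diamond\neg V$ equal $1$. Joins with $0$ are trivial.

By~\eqref{eq:shift}, every step $(l,r)$ satisfies
\begin{equation}\label{eq:dia}
\Diamond\mu(l)\le\mu(r)\quad\text{and}\quad\Diamond\neg\mu(r)\le\neg\mu(l).
\end{equation}

\subsubsection*{Separating inputs from outputs}

\begin{lemma}\label{lem:two}
Let $O$ be an ortholattice. Let $\Diamond:O\to O$ preserve binary joins and $1$, with $\Diamond a=0$ iff $a=0$. Then there are an ortholattice $\mathcal P$, homomorphisms $\iota,\omega:O\to\mathcal P$, and a relation $\prec$ on $\mathcal P$ closed under all six rules, such that:
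\begin{enumerate}
\item $\Diamond a\le b$ implies $\iota(a)\prec\omega(b)$;
\item $\iota(a)\prec0$ implies $a=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=\{(a,b)\in O^2:\Diamond a\wedge b\ne0\}$. Put $(a,b)\perp(a_1,b_1)$ if $a\le\neg a_1$ or $b\le\neg b_1$. This relation is symmetric. It is irreflexive because both components of a member of $W$ are nonzero. So the sets $Z\subseteq W$ with $Z=Z^{\perp\perp}$ form an ortholattice $\mathcal P$, with intersection as meet and $Z^\perp$ as negation. Each such $Z$ is downward closed in $W$ under the componentwise order.

Put
\[
\iota(e)=\{(a,b)\in W:a\le e\},\qquad\omega(e)=\{(a,b)\in W:b\le e\}.
\]
We claim that $\iota(e)^\perp=\iota(\neg e)$. The inclusion $\supseteq$ and the case $e=0$ are clear. If $e\ne0$, then $(e,1)\in\iota(e)$, and any $(a,b)\in W$ orthogonal to it has $a\le\neg e$. The same argument with $(1,e)$ gives $\omega(e)^\perp=\omega(\neg e)$. Thus both maps take values in $\mathcal P$. They preserve negation, meets and bounds, so they are homomorphisms. They send nonzero elements to nonempty sets.

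Define
\[
Z\prec Y\iff Z\subseteq\iota(e)\text{ and }\omega(\Diamond e)\subseteq Y\text{ for some }e\in O .
\]
Item 1 is immediate. If $\iota(a)\prec\emptyset$ with witness $e$, then $\Diamond e=0$. So $e=0$ and $a=0$, which proves item 2.

SI and WO are clear. For AND, take the meet of the two witnesses and use the monotonicity of $\Diamond$. For OR, take their join and use that $\iota$, $\omega$ and $\Diamond$ preserve joins.

For CT, let $Z\prec Y$ with witness $e$, and let $Z\cap Y\prec Y_1$ with witness $e_1$. Take any $(a,b)\in Z$. The pair $(a,\Diamond a\wedge b)$ belongs to $W$. It lies in $Z$ by downward closure. Since $a\le e$, it also lies in $\omega(\Diamond e)\subseteq Y$. Therefore it lies in $\iota(e_1)$, so $a\le e_1$. This proves $Z\subseteq\iota(e_1)$, and hence $Z\prec Y_1$. Finally, T follows from SI and CT.
\end{proof}

Apply the lemma to $O$ and $\Diamond$ above. Put $v(p)=\iota(\mu(p))$ and $v(p')=\omega(\mu(p))$. The set $\{(a,x):v(a)\prec v(x)\}$ is closed under all six rules. It includes $N_O$ by~\eqref{eq:dia} and item 1. It omits $(a_k,0)$ by item 2, because $\mu(a_k)\ne0$. This completes the proof of Theorem~\ref{th:ol}. \qed

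\subsection*{Proof for Corollary \ref{cor}}

Item 1 is immediate. For item 2, finite countermodels can be enumerated and checked. If every underivable pair had one, the complement of $\der_R(N_O)$ would be recursively enumerable, contrary to Theorem~\ref{th:ol}.

For item 3, let $B_0=N_O$. Let $B_{j+1}$ consist of the componentwise meets and the componentwise joins of nonempty subsets of $B_j$. Each $B_j$ is finite and computable, and its members are derivable.

We claim that if $(a,x)$ has a derivation with at most $r$ phases, then $a\le b$ and $h\le x$ for some $(b,h)\in B_r$. The case $r=0$ is clear. For the induction step, remove the last phase, which uses SI, WO and only one of AND and OR. The remaining subderivations have at most $r-1$ phases. Take the meet, respectively the join, of the members of $B_{r-1}$ that they provide. This proves the claim. A fixed bound $r$ would therefore make the basic system decidable for $N_O$. \qed

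\section*{Appendix B}

\subsection*{Proof for Theorem \ref{th:ql}: formulas for linear operators}

Kharlampovich~\cite{khar} constructed a finitely presented solvable group $G$ with undecidable word problem. Let $\Sigma$ consist of its generators and their formal inverses. Let $\mathcal R$ consist of its relators and the words $ss^{-1}$ for $s\in\Sigma$. A word $w\in\Sigma^*$ equals $1$ in $G$ iff insertions and deletions of members of $\mathcal R$ transform it into the empty word $\varepsilon$.

Take variables $p_1,p_2,p_3,q$, and $g_s$ for $s\in\Sigma$. The value of $\varphi_y(z)=y\wedge(\neg y\vee z)$ is the orthogonal projection of the value of $z$ onto that of $y$. Put
\begin{gather*}
y_1=p_1,\qquad y_2=p_2\wedge\neg p_1,\qquad y_3=p_3\wedge\neg p_1\wedge\neg p_2,\\
\delta=q\wedge\bigwedge_{i=1}^3\neg(q\wedge\neg y_i),\qquad e_i=\varphi_{y_i}(\delta),\qquad\delta_{ij}=\varphi_{y_i\vee y_j}(\delta).
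\end{gather*}

Fix \emph{any} valuation $v$ in a finite-dimensional Hilbert space, and let $W=v(\delta)$. The spaces $v(y_i)$ are pairwise orthogonal. For $\xi\in W$, let $\xi_i$ be its projection onto $v(y_i)$. If $\xi_i=0$, then $\xi$ both belongs to $v(q\wedge\neg y_i)$ and is orthogonal to it. So $\xi\mapsto\xi_i$ is injective. For $U\subseteq W$, write $U_i=\{\xi_i:\xi\in U\}$. Then $v(e_i)=W_i$.

For a linear map $A:W\to W$, put $\Gamma_{ij}(A)=\{\xi_i-(A\xi)_j:\xi\in W\}$. Then $v(\delta_{ij})=\Gamma_{ij}(-1)=\Gamma_{ji}(-1)$. For distinct $i,j,l$, cancelling the $j$-component gives
\begin{equation}\label{eq:comp}
(\Gamma_{ij}(A)+\Gamma_{jl}(B))\cap(W_i+W_l)=\Gamma_{il}(BA).
\end{equation}
For formulas $f$ and $g$, define
\[
g\circ f=\Bigl(\bigl((f\vee\delta_{23})\wedge(e_1\vee e_3)\bigr)\vee\bigl((\delta_{13}\vee g)\wedge(e_3\vee e_2)\bigr)\Bigr)\wedge(e_1\vee e_2).
\]
Suppose that $v(f)=\Gamma_{12}(A)$ and $v(g)=\Gamma_{12}(B)$. By~\eqref{eq:comp}, the two disjuncts have the values $\Gamma_{13}(-A)$ and $\Gamma_{32}(-B)$. Hence $v(g\circ f)=\Gamma_{12}(BA)$.

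For $s\in\Sigma$, put
\[
f_s=g_s\wedge(e_1\vee e_2),\qquad h_s=f_s\wedge\neg(f_s\wedge e_2),\qquad\gamma_s=h_s\vee\bigl(e_1\wedge\neg(h_s\vee e_2)\bigr).
\]
The space $v(h_s)$ lies in $W_1+W_2$ and meets $W_2$ trivially. The second disjunct of $\gamma_s$ denotes the orthogonal complement of $v(h_s)+W_2$ in $W_1+W_2$. So $v(\gamma_s)$ is a complement of $W_2$ in $W_1+W_2$. It therefore equals $\Gamma_{12}(A_s)$ for a unique linear map $A_s:W\to W$.

Every family $(A_s)_{s\in\Sigma}$ of operators on a finite-dimensional space $V$ arises in this way, up to isomorphism. In $V^3$, let the $p_i$ denote the three axes and $q$ the diagonal, and let $g_s$ denote $\{(\xi,-A_s\xi,0):\xi\in V\}$. Then $v(\delta)=v(q)$ and $v(\gamma_s)=v(g_s)$.

For $w=s_1\cdots s_n$, write $A_w=A_{s_1}\cdots A_{s_n}$. Put $\gamma_\varepsilon=\delta_{12}\circ\delta_{12}$, and $\gamma_{sw}=\gamma_s\circ\gamma_w$ for $w\ne\varepsilon$. Then $v(\gamma_w)=\Gamma_{12}(A_w)$ for all $w$. Define
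\[
\kappa_w=(\gamma_w\vee\gamma_\varepsilon)\wedge e_2,\qquad\kappa=\bigvee_{\rho\in\mathcal R}\kappa_\rho .
\]
Cancelling the first component gives
\begin{equation}\label{eq:im}
v(\kappa_w)=(\im(A_w-1))_2 .
\end{equation}

Let $\Pi$ consist of the pair $(\delta_{12},e_1)$ and the pairs $(\gamma_s,e_2)$ for $s\in\Sigma$. Each $(c,d)\in\Pi$ satisfies $c\wedge d=0$ in $\QL$.

\begin{lemma}\label{lem:ideal}
Let $I$ be a lattice ideal of $\QL$-formulas that contains $\kappa$ and is closed under $z\mapsto(z\vee c)\wedge d$ for all $(c,d)\in\Pi$. If $w=1$ in $G$, then $\kappa_w\in I$.
\end{lemma}

\begin{proof}
Let $U$ be a subspace of $W$. The operation for $(\delta_{12},e_1)$ sends $U_2$ to $U_1$. The operation for $(\gamma_s,e_2)$ sends $U_1$ to $(A_sU)_2$. So for each word $u$ there is a formula $z_u\in I$ such that, under every valuation,
\[
v(z_u)=(A_uZ)_2,\qquad\text{where }Z=\sum_{\rho\in\mathcal R}\im(A_\rho-1).
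\]
Fix a sequence of insertions and deletions leading from $w$ to $\varepsilon$. It expresses $A_w-1$ as a finite sum of terms $\pm A_u(A_\rho-1)A_{u'}$, where the words do not depend on $v$. By~\eqref{eq:im}, $\kappa_w$ is below the join of the corresponding $z_u$ in $\QL$.
\end{proof}

The normative system is
\begin{gather*}
N_1=\{(\kappa,0)\}\cup\{(c,c),(d,d),(0,c):(c,d)\in\Pi\},\\
N_Q=N_1\cup\{(\neg x,\neg a):(a,x)\in N_1\}.
\end{gather*}
We show that if $w=1$ in $G$, then $R_1$, $R_2$ and $R_4$ derive $(\kappa_w,0)$, and $R_3$ derives $(1,\neg\kappa_w)$. If $w\ne1$, neither pair is derivable even with all six rules. This reduces the word problem of $G$ to $\der_R(N_Q)$ for every wild $R$.

\subsection*{Proof for Theorem \ref{th:ql}: derivations when $w=1$}

Let $R$ be $R_1$, $R_2$ or $R_4$, and put $I=\{z:(z,0)\in\der_R(N_Q)\}$. By SI and OR, this is an ideal, and it contains $\kappa$. Take $z\in I$ and $(c,d)\in\Pi$, and put $y=(z\vee c)\wedge d$.

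First, $(z,c)$ is derivable from $(z,0)$. In $R_1$, use WO. In $R_2$ and $R_4$, use the norm $(0,c)$ with T and CT respectively. Now OR with $(c,c)$ gives $(z\vee c,c)$, and SI gives $(y,c)$.

In $R_1$ and $R_2$, SI also gives $(y,d)$ from $(d,d)$. Then AND gives $(y,c\wedge d)=(y,0)$. In $R_4$, the pair $(y\wedge c,0)=(0,0)$ is derivable because $0\in I$. Then CT gives $(y,0)$. So $y\in I$ in every case, and Lemma~\ref{lem:ideal} yields $(\kappa_w,0)$.

The map $(a,x)\mapsto(\neg x,\neg a)$ preserves $N_Q$ and turns $R_2$-derivations into $R_3$-derivations. Hence $R_3$ derives $(1,\neg\kappa_w)$.

\subsection*{Proof for Theorem \ref{th:ql}: countermodel when $w\ne1$}

Solvable groups are amenable. By F{\o}lner's criterion~\cite{folner}, there are nonempty finite sets $F_n\subseteq G$ such that $|\{g\in F_n:sg\notin F_n\}|=o(|F_n|)$ for every $s\in\Sigma$.

Let $V_n$ have the basis $\{\mathbf b_g:g\in F_n\}$. Put $A_s\mathbf b_g=\mathbf b_{sg}$ if $sg\in F_n$, and $A_s\mathbf b_g=0$ otherwise. Let $v_n$ be a valuation realizing these operators. For each fixed word $u$, we have $A_u\mathbf b_g=\mathbf b_{ug}$ for all but $o(|F_n|)$ elements $g\in F_n$. So~\eqref{eq:im} gives
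\[
\dim v_n(\kappa)=o(|F_n|).
\]
On the other hand, the image of $A_w-1$ contains the nonzero vector $\mathbf b_{wg}-\mathbf b_g$ for all but $o(|F_n|)$ elements $g$. The support of each of these vectors meets the supports of at most two others. So at least a third of them can be chosen with pairwise disjoint supports, and
\[
\dim v_n(\kappa_w)\ge(\tfrac13-o(1))|F_n| .
\]

Define
\[
\Delta_n(a,x)=\dim v_n(a)-\dim v_n(a\wedge x)=\dim v_n(a\vee x)-\dim v_n(x).
\]
Write $a\prec x$ if $\Delta_n(a,x)=o(|F_n|)$. The two expressions show that $\Delta_n$ is decreasing in $x$ and increasing in $a$, and that $\Delta_n(\neg x,\neg a)=\Delta_n(a,x)$. So $\prec$ is closed under WO, SI and contraposition. Moreover,
\begin{align*}
\Delta_n(a,x\wedge y)&=\Delta_n(a,x)+\Delta_n(a\wedge x,y)\\
&\le\Delta_n(a,x)+\Delta_n(a,y).
\end{align*}
The inequality gives AND, and OR follows by contraposition. The equality gives CT, because $\Delta_n(a,y)\le\Delta_n(a,x\wedge y)$. T follows from SI and CT.

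The relation $\prec$ includes $N_1$, and hence $N_Q$. It contains neither $(\kappa_w,0)$ nor $(1,\neg\kappa_w)$. \qed

\section*{Appendix C}

For a set $H$ of formulas, let $Cl(H)$ be its closure under binary meets if $\mathrm{AND}\in R$, and under passing to larger elements if $\mathrm{WO}\in R$. When $H$ is finite, membership in $Cl(H)$ is decidable.

\subsection*{Proof for Theorem \ref{th:tame}: $R$ contains both SI and CT}

Since $R$ is tame, $\mathrm{OR}\notin R$. Call $z$ \emph{stable} if $z\le b$ implies $z\le h$ for every $(b,h)\in N$. Start with $z=a$. While some norm $(b,h)$ violates stability, replace $z$ by $z\wedge h$. After at most $|N|$ replacements, this gives a stable element $a^*$. Every stable element below $a$ remains below $z$ throughout, so $a^*$ is the greatest stable element below $a$.

We claim that
\[
(a,x)\in\der_R(N)\iff x\in Cl(N(Up(a^*))).
\]
The right side is decidable, so this suffices.

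If the right side holds, then $(a^*,x)$ is derivable by SI and whichever of AND and WO are in $R$. Each replacement of $z$ by $z\wedge h$ can be undone, because SI gives $(z,h)$ and CT then takes $(z\wedge h,x)$ to $(z,x)$. So $(a,x)$ is derivable.

Conversely, the pairs satisfying the right side include $N$. They are closed under SI because $a\mapsto a^*$ is monotone, and under AND and WO when these are in $R$. If $(a,x)$ is such a pair, stability gives $a^*\le x$, so $(a\wedge x)^*=a^*$. This gives closure under CT, and hence under T.

\subsection*{Proof for Theorem \ref{th:tame}: $R$ does not contain both SI and CT}

Say that $(b,h)$ \emph{covers} $(a,x)$ if $a\le b$ and $h\le x$, where $a=b$ is required if $\mathrm{SI}\notin R$, and $h=x$ is required if $\mathrm{WO}\notin R$. Write ${\downarrow}B$ for the set of pairs covered by members of $B$. Each of AND, OR, T and CT that belongs to $R$ has a \emph{lifted} version, with premises $(b,h)$ and $(c,k)$:

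\begin{center}
\begin{tabular}{lll}
\hline
Rule & Conclusion & Condition\\
\hline
AND & $(b\wedge c,h\wedge k)$ & $\mathrm{SI}\in R$, or $b=c$\\
OR & $(b\vee c,h\vee k)$ & $\mathrm{WO}\in R$, or $h=k$\\
T & $(b,k)$ & $h=c$, or $h\le c$ and $R$ contains SI or WO\\
CT & $(b,k)$ & $b\wedge h=c$, or $\mathrm{WO}\in R$ and $b\wedge(h\vee c)=c$\\
\hline
\end{tabular}
\end{center}

Each lifted rule is derivable in $R$. Conversely, suppose that $(b,h)$ and $(c,k)$ cover the premises of an instance of the original rule. Then the lifted rule applies, and its conclusion covers the original conclusion. This is immediate for AND, OR and T. For CT we have $\mathrm{SI}\notin R$, so the premises are $(b,x)$ and $(c,y)$ with $c=b\wedge x$. Without WO, we have $x=h$. With WO, we have $h\vee c\le x$, and so $c\le b\wedge(h\vee c)\le b\wedge x=c$.

Let $B_0=N$, and obtain $B_{n+1}$ by adding to $B_n$ all conclusions of lifted rules with premises in $B_n$. Then $\der_R(N)=\bigcup_n{\downarrow}B_n$. The algorithm computes these finite sets until $B_{n+1}\subseteq{\downarrow}B_n$. At that point ${\downarrow}B_n$ is closed under $R$, so it equals $\der_R(N)$, and membership can be tested.

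The algorithm stops whenever $\der_R(N)={\downarrow}B$ for some finite $B$, since then $B\subseteq{\downarrow}B_n$ for some $n$. We show that such a $B$ exists.

If $\mathrm{AND}\notin R$, every formula in every $B_n$ is a join of formulas of $N$. If $\mathrm{OR}\notin R$, every such formula is a meet of formulas of $N$. If neither SI nor WO is in $R$, the bodies are joins of bodies of $N$ and the heads are meets of heads of $N$. In these three cases $\bigcup_nB_n$ is finite.

The remaining tame sets are
\[
\{\mathrm{WO,AND,OR}\},\qquad\{\mathrm{WO,AND,OR,CT}\},\qquad\{\mathrm{SI,AND,OR}\}.
\]
The third reduces to the first by reversing the lattice order and interchanging the components of pairs. So let $R$ be one of the first two.

Every derivable pair has its body in the finite set $J$ of nonempty joins of bodies of $N$. For $b\in J$, the set $D(b)=\{x:(b,x)\in\der_R(N)\}$ contains $1$ and is a filter. We show, by induction along the order of $J$, that it has a least element $g(b)$. Then $B=\{(b,g(b)):b\in J\}$ is as required.

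Let $E$ be the finite set consisting of the heads of norms with body $b$, and of the elements $g(c)\vee g(c')$ with $c,c'\in J$ and $c,c'<b$. Put $g(b)=\bigwedge(E\cap D(b))$, which belongs to $D(b)$. We prove $g(b)\le x$ by induction on a derivation of $(b,x)$. Norms and applications of WO and AND are immediate.
\begin{itemize}
\item[OR:] The premises are $(c,x)$ and $(c',x)$, with $c\vee c'=b$. If $c=b$ or $c'=b$, use the inner induction hypothesis. Otherwise WO and OR give $g(c)\vee g(c')\in E\cap D(b)$, and this element is below $x$.
\item[CT:] The premises are $(b,z)$ and $(c,x)$, with $c=b\wedge z\in J$. If $c=b$, use the inner induction hypothesis. Otherwise CT applied to $(b,z)$ and $(c,g(c))$ gives $g(c)\in E\cap D(b)$. Hence $g(b)\le g(c)\le x$.
\end{itemize}
This completes the proof. \qed

\subsection*{Proof for Proposition \ref{pr:dist}}

Suppose first that $R$ does not contain both SI and CT. The sets $B_n$ above stay within the sublattice generated by the formulas of $N$. By distributivity this sublattice is finite, so the algorithm stops. The case with SI and CT but without OR is tame. It remains to consider $R\supseteq\{\mathrm{SI,OR,CT}\}$.

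Call a filter $V$, possibly improper, \emph{admissible} if $N(V)\subseteq V$, and $c\vee d\in V$ implies $c\in V$ or $d\in V$. We claim that $(a,x)$ is derivable iff $x\in Cl(N(V))$ for every admissible $V$ containing $a$. Soundness follows by induction on derivations, using $Cl(N(V))\subseteq V$ for CT and T.

For completeness, suppose that $a\notin I=\{c:(c,x)\in\der_R(N)\}$. The set $I$ is closed downwards and under binary joins. Let $V$ be maximal among the filters that contain $a$ and avoid $I$. For each $c\notin V$, there is $v\in V$ with $v\wedge c\in I$. By distributivity, $c,d\notin V$ then implies $c\vee d\notin V$.

Suppose that $(b,h)\in N$, $b\in V$ and $h\notin V$. Choose $v\in V$ with $v\le b$ and $v\wedge h\in I$. Then SI and CT give $v\in I$, a contradiction. So $V$ is admissible. Finally, $x\notin Cl(N(V))$, since otherwise a meet of bodies in $V$ would belong to $I$. This proves the claim.

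To make the criterion effective, consider $N'\subseteq N$. By the prime filter theorem, $N'$ is the set of norms with body in some admissible $V$ containing $a$ iff $N'=N$ or
\[
a\wedge\bigwedge_{(b,h)\in N'}(b\wedge h)\ \not\le\bigvee_{(b,h)\in N\setminus N'}b .
\]
So finitely many questions to the base logic decide derivability. \qed

\end{document}
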